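# Optimal Rates of Controlled Information Fusion when CVaR Risk Aversion Is Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller posts prices to a sequence of social sensors and estimates a quality $x\in[0,1]$ from their public decisions. Each sensor performs Bayesian social learning and minimizes Conditional Value-at-Risk (CVaR). The prior is smooth and positive, and observations take finitely many values with a smooth, positive, strictly TP2 likelihood. The risk-aversion factors are private and i.i.d., with an arbitrary known law supported in a compact subinterval of $(0,1)$.

For every such law we determine, up to constant factors, the smallest estimation error achievable by any pricing policy and the smallest regret of a patient controller that maximizes profit or welfare. The usual error rate $n^{-1/2}$ is achievable if and only if the law has an atom. Under a smoothness condition on the law, the optimal rate is $n^{-1/4}$. In that case we find the exact constant and an explicit policy attaining it, whose prices form a *sub-martingale*. In contrast with the two-state model, super-martingale prices keep both the error and the regret bounded away from zero.

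## I. INTRODUCTION

The social sensors considered here have three features:

i.) Each combines a private observation with earlier decisions using Bayes' rule.

ii.) Each reveals only whether it accepts the price offered.

iii.) Each is risk-averse, to a degree that nobody else observes.

A controller can use prices to keep such sensors from herding. We ask how much information the best pricing policy recovers, and at what cost.

CVaR social sensors were studied in [2] for change detection. In [1], a controller sets prices for them in a model with two states, two observations and one known risk-aversion factor. That paper describes a threshold policy whose prices form a super-martingale, following the risk-neutral monopoly analysis of [4], [5]. For two states, [3] shows that suitable incentives make fusion consistent, and [6] characterizes asymptotic learning under strategic pricing. Risk aversion can also cause cascades at market-clearing prices [7]. These works do not determine the best rate at which a continuous state can be learned.

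The closest idea is due to Vives [8]; see also [9]. As public information accumulates, agents respond less to their own observations. If their actions are observed in Gaussian noise of fixed size, the error then decays only as $n^{-1/6}$. In our model there is no external noise. Private risk premia play that role, they shrink as learning proceeds, and the controller chooses which risk attitudes are marginal. The size of these premia reflects the distinction between first-order and second-order risk aversion [10].

Two other benchmarks are relevant. A designer who directly chooses adaptive one-bit quantizers estimates a Gaussian mean at rate $n^{-1/2}$ [11]. For pricing to pessimistic buyers, [12] obtains cumulative regret of order $T^{2/3}$ over $T$ rounds, up to logarithms. There, buyers leave reviews, which remain informative as knowledge accumulates.

This paper makes three contributions, under assumptions (A1)–(A3) below:

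1. We determine the optimal order of the estimation error for every admissible law of risk aversion, and its exact constant for smooth laws. The lower bounds cover all history-dependent and randomized pricing policies.
2. We determine the optimal order of the regret in profit and in welfare for every admissible law.
3. We show that prices forming a super-martingale are incompatible with consistent fusion of a continuous state.

### Organization and Main Results

Sec. II gives the model and the objectives. Sec. III states the optimal rates (Theorems 1 and 3) and the exact constant (Theorem 2). Sec. IV treats the price sequence (Theorem 6). All proofs are in the Appendix.

## II. SOCIAL LEARNING WITH PRIVATE RISK AVERSION AND CONTROLLER OBJECTIVES

We use the protocol of [1], with a continuous quality, any finite number of observation values, and a private risk-aversion factor for each sensor. The quality $x\in[0,1]$ is drawn once from a density $\pi_0$. Sensors $k=1,2,\dots$ act in order.

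Let $\mathcal F_k$ be the public history after $k$ decisions, including any independent public randomization used to choose the prices $u_1,\dots,u_{k+1}$. The public belief $\pi_k$ is the density of $x$ given $\mathcal F_k$.

### A. Social Learning Model and Pricing Protocol

1. *Price.* The controller posts an $\mathcal F_{k-1}$-measurable price $u_k\in[0,1]$. A policy $\mu$ is any rule for doing so.

2. *Private information.* Sensor $k$ observes $y_k\in\{1,\dots,m\}$, where $m\ge2$ and $\mathbb P(y_k=y\mid x)=B_y(x)$. Observations are independent given $x$. The sensor also knows its risk-aversion factor $\alpha_k$.

3. *Private belief.* After observing $y$, the sensor has belief $\eta^y\propto B_y\pi_{k-1}$.

4. *Action.* Declining ($a_k=1$) costs zero, and utilizing the service ($a_k=2$) costs $u_k-x$. For a belief $\eta$ with quantile function $Q_\eta$, define
$$
W_\alpha(\eta)=\max_z\Big\{z-\frac1\alpha\mathbb E_\eta(z-x)^+\Big\}=\frac1\alpha\int_0^\alpha Q_\eta(s)\,ds. \tag{1}
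$$
The maximum is attained at $z=Q_\eta(\alpha)$, and $\mathrm{CVaR}_\alpha(u-x)=u-W_\alpha(\eta)$ [14]. The sensor minimizes CVaR and breaks ties by utilizing, so
$$
a_k=2\iff u_k\le W_{\alpha_k}(\eta^{y_k}).
$$

5. *Public belief.* The price and the action are published, and $\pi_k$ follows from Bayes' rule.

### B. Controller Objectives

The *estimation error* of a policy, and its optimal value, are
$$
e_n(\mu)=\Big(\mathbb E_\mu\big(x-\mathbb E_\mu[x\mid\mathcal F_n]\big)^2\Big)^{1/2},\qquad e_n^*=\inf_\mu e_n(\mu).
$$
The policy in the infimum may depend on $n$.

For the economic objectives, let $\beta\in(0,1)$ be the cost of service. We consider two rewards.

*Case 1 (Profit):* $r_k=(u_k-\beta)\mathbf 1\{a_k=2\}$. This is the self-interested reward of [1].

*Case 2 (Welfare):* $r_k=(W_{\alpha_k}(\eta^{y_k})-\beta)\mathbf 1\{a_k=2\}$. This adds the sensor's risk-adjusted surplus to the profit.

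If $x$ were public, the best reward in either case would be $(x-\beta)^+$. For a discount factor $\rho\in[1/2,1)$, put $T=1/(1-\rho)$ and define the *regret*
$$
R_\rho(\mu)=\mathbb E(x-\beta)^+-(1-\rho)\sum_{k\ge1}\rho^{k-1}\mathbb E_\mu r_k,\qquad R_\rho^*=\inf_\mu R_\rho(\mu).
$$

## III. OPTIMAL RATES AND PRICING POLICIES

*Assumptions*

**(A1)** On $[0,1]$, the prior $\pi_0$ is positive and $C^1$, and every $B_y$ is positive and $C^3$.

**(A2)** The scores $s_y=B_y'/B_y$ satisfy $s_1(x)<\dots<s_m(x)$ for all $x$. This is a strict form of total positivity of order 2 (TP2).

**(A3)** The $\alpha_k$ are i.i.d. and independent of the state and the observations. Their law is known and is supported in $[\alpha_-,\alpha_+]\subset(0,1)$.

Positive constants $c,C$ may change from line to line. They depend only on the model, and never on the policy, $n$ or $\rho$. We write $f\asymp g$ for $cg\le f\le Cg$.

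The rates are determined by the functions
$$
G(t)=\mathbb P(\alpha_1<t),\qquad A(t)=2\arcsin\sqrt{G(t)},
$$
through two moduli of continuity:
$$
\begin{aligned}
\omega(\varepsilon)&=\sup_t\,[A(t)-A(t-\varepsilon)],\\
\tilde\omega(\varepsilon)&=\sup_t\,[A(t)-A(t-\varepsilon)]\sqrt{\frac{\varepsilon}{\varepsilon+G(t)}}.
\end{aligned}
$$

**Theorem 1 (Optimal rate of fusion).** *Under (A1)–(A3),*
$$
e_n^*\asymp\varepsilon_n:=\inf\{\varepsilon>0:\ n\,\varepsilon^2\omega(\varepsilon)^2\ge1\}.
$$
*One stationary policy attains this order for all $n$.*

To state the exact constant, let $I(x)=\sum_yB_y(x)s_y(x)^2$ be the Fisher information of one observation. With $\varphi,\Phi$ the standard normal density and distribution function, put
$$
\chi(\alpha)=\frac{\alpha\Phi^{-1}(\alpha)+\varphi(\Phi^{-1}(\alpha))}{\alpha^2}>0.
$$
This is $\partial_\alpha W_\alpha$ for a standard normal belief.

**Theorem 2 (Exact constant).** *Assume (A1)–(A3) and $A\in C^1(\mathbb R)$. Let $L=\max_{0<t<1}A'(t)/\chi(t)$, attained at $\alpha^*$. Then*
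$$
\lim_{n\to\infty}\sqrt n\,(e_n^*)^2=\frac{\mathbb E[1/I(x)]}{\sqrt2\,L}. \tag{2}
$$
*The limit is attained by the policy*
$$
u_k=W_{\alpha^*}(\pi_{k-1}). \tag{3}
$$

**Theorem 3 (Optimal regret).** *Under (A1)–(A3), for both profit and welfare,*
$$
R_\rho^*\asymp\tilde\varepsilon_T:=\inf\{\varepsilon>0:\ T\,\varepsilon^2\tilde\omega(\varepsilon)^2\ge1\}.
$$

**Corollary 4.** *Assume (A1)–(A3).*

*i.) We have $cn^{-1/2}\le e_n^*\le Cn^{-1/4}$. Moreover, $e_n^*\asymp n^{-1/2}$ if and only if the law of $\alpha_1$ has an atom.*

*ii.) We have $cT^{-1/3}\le R_\rho^*\le CT^{-1/5}$. If the law has an atom, then $R_\rho^*\asymp T^{-1/3}$.*

*iii.) If the law has a density comparable to $[(t-\alpha_-)(\alpha_+-t)]^{\nu-1}$ on $(\alpha_-,\alpha_+)$, the orders are:*

| Exponent | $e_n^*$ | $R_\rho^*$ |
|---|---|---|
| $0<\nu\le1$ | $n^{-1/(2+\nu)}$ | $T^{-1/3}$ |
| $1\le\nu\le2$ | $n^{-1/(2+\nu)}$ | $T^{-1/(2+\nu)}$ |
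| $\nu\ge2$ | $n^{-1/4}$ | $T^{-\nu/(5\nu-2)}$ |

Private risk attitudes cause no such slowdown under smooth expected utility.

**Proposition 5.** *Assume (A1)–(A2). Suppose instead that the sensors have private utilities $U_k$ on $[-1,1]$, drawn i.i.d. from a known law independently of everything else, with $c\le U_k'\le C$ and $|U_k''|\le C$. Sensor $k$ utilizes when $\mathbb E_{\eta^{y_k}}U_k(x-u_k)\ge U_k(0)$. Then $e_n^*\asymp n^{-1/2}$.*

### Discussion

The following informal calculation explains the rates. Suppose the public belief has standard deviation $\sigma$. An observation moves a sensor's reservation price by order $\sigma^2$, while the derivative of that price in $\alpha$ has order $\sigma$. The observation therefore affects the decision only when $\alpha_k$ lies in a window of length of order $\sigma$.

The price moves this window but cannot widen it beyond that order. At its best location, one decision carries information of order $\omega(\sigma)^2$, which leads to the equation in Theorem 1. For the use of Hellinger-type moduli to describe estimation rates, see [13]. A controller concerned with profit must also count the sales lost to sensors below the window, and this gives the extra factor in $\tilde\omega$.

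The mean-square error from $N$ direct observations is asymptotically $\mathbb E[1/I(x)]/N$. Theorem 2 thus says that **$n$ optimally priced sensors are worth only $L\sqrt{2n}$ direct observations**. Neither $L$ nor $\alpha^*$ depends on the prior or the observation model. The theorem applies, for example, to continuous densities as in Corollary 4(iii) with $\nu>2$.

These results concern posted prices and public decisions. They do not cover richer contracts, concealed histories, or laws whose support reaches $\alpha=0$ or $\alpha=1$.

## IV. DIRECTION OF THE OPTIMAL PRICE SEQUENCE

The prices form a super-martingale if $\mathbb E[u_{k+2}\mid\mathcal F_k]\le u_{k+1}$ for all $k\ge0$. They form a sub-martingale if the reverse inequality holds.

**Theorem 6.** *Assume (A1)–(A3).*

*i.) For each $\alpha\in(0,1)$, the prices $u_k=W_\alpha(\pi_{k-1})$ form a sub-martingale. In particular, this holds for (3).*

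*ii.) There is $c>0$ such that every policy whose prices form a super-martingale satisfies $e_n(\mu)\ge c$ for all $n$, and $R_\rho(\mu)\ge c$ for all $\rho$ and both rewards.*

### Discussion

Since $R_\rho^*\to0$, the optimal prices of a sufficiently patient controller cannot form a super-martingale. This holds even when all sensors share one known factor $\alpha<1$. The two-state price law of [1] therefore does not extend to a continuous quality.

The reason is that, once the belief is concentrated, an informative price lies below the posterior mean by a risk premium of order $\sigma$. Further learning removes that premium. For risk-neutral sensors there is no such obstruction: the posterior mean is a martingale price that always separates $y=1$ from $y=m$.

## APPENDIX

We use Doob's inequalities and the Burkholder–Rosenthal inequality [15, Theorem 2.11]. The latter implies the following. If a martingale starts at zero, has increments bounded by $1$, and has total conditional variance at most $v$, where $v\ge1$, then its supremum in absolute value has $r$th moment at most $C_rv^{r/2}$ for every $r\ge2$.

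For a positive continuous density $\pi$ on $[0,1]$, let $\bar x$ and $V$ be its mean and variance. Put $d=\min_z\mathbb E_\pi|x-z|$ and $S=\max\pi$. Then
$$
\frac1{4S}\le d\le\sqrt V,\qquad V\le d,\qquad \mathbb E_\pi|x-\bar x|\le2d. \tag{4}
$$
A subscript $k$ on these quantities refers to $\pi_k$, so $e_n(\mu)^2=\mathbb E V_n$. Comparable densities, such as $\pi$ and $\eta^y$, have comparable values of $V$, $d$ and $S$.

By (A2), $B_{y+1}/B_y$ and $B_m$ are increasing and $B_1$ is decreasing. Hence $W_\alpha(\eta^y)$ is nondecreasing in $y$, and $W_\alpha(\eta^1)\le W_\alpha(\pi)\le W_\alpha(\eta^m)$. Each of these functions is continuous and strictly increasing in $\alpha$.

At a price $u$, define
$$
t_y=\inf\{\alpha\in(0,1]:W_\alpha(\eta^y)\ge u\},\qquad \inf\emptyset:=1.
$$
This inverse of CVaR is known as a buffered probability [16]. A sensor observing $y$ declines exactly when $\alpha<t_y$, which has probability $f_y=G(t_y)$. We call $[t_m,t_1]$ the *window*, and set
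$$
q(z)=\sum_yB_y(z)f_y,\qquad p=f_1,\qquad \delta=f_1-f_m,
$$
$$
w=\frac{\delta}{f_1(1-f_m)},\qquad i=w\delta,\qquad \psi=\frac{q'}{q(1-q)}.
$$
The sensor is *informative* if $\delta>0$. Otherwise the belief does not change, and we set $w=i=\psi=0$. A subscript $k$ on these quantities refers to $(\pi_{k-1},u_k)$.

Finally, let $b_k=\mathbf 1\{a_k=1\}$. Then $\mathbb E[b_k\mid x,\mathcal F_{k-1}]=q_k(x)$, and the Fisher information of the decision is $j_k=\psi_k(x)q_k'(x)$.

**Lemma 7 (Information in one decision).** *Uniformly on $[0,1]$,*
$$
q\asymp f_1,\quad 1-q\asymp1-f_m,\quad -q'\asymp\delta,\quad |q''|+|q'''|\le C\delta,
$$
$$
-\psi\asymp w\le1,\qquad |\psi'|+|\psi''|\le Cw.
$$
*Moreover, $\delta^2\le i\le1$, $j_k\asymp i_k$, $\pi_k\asymp\pi_{k-1}$, and*
$$
\tfrac1{16}[A(t_1)-A(t_m)]^2\le i\le[A(t_1)-A(t_m)]^2. \tag{5}
$$

*Proof.* The first two comparisons follow from positivity of the $B_y$. Next,
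$$
q=f_m+\sum_{l<m}(f_l-f_{l+1})\sum_{y\le l}B_y.
$$
The scores increase in $y$ and have mean zero. Each inner sum therefore has a strictly negative derivative on $[0,1]$, which gives the bounds on the derivatives of $q$.

We have $w\le1$ because $f_1(1-f_m)\ge\delta$. The bounds on $\psi$ follow by differentiating $\psi=q'/q+q'/(1-q)$, since $\delta/q$ and $\delta/(1-q)$ are at most $Cw$. The remaining claims other than (5) are immediate.

For (5), assume $\delta>0$ and put $a=A(t_1)/2$, $b=A(t_m)/2$. Then
$$
\sqrt i=\frac{\sin(a-b)\sin(a+b)}{\sin a\cos b},\qquad 1\le\frac{\sin(a+b)}{\sin a\cos b}\le2.
$$
Now use $(a-b)/2\le\sin(a-b)\le a-b$. ∎

**Lemma 8 (The window).** *For every positive continuous belief $\pi$ and every price:*

*(a) $t_1-t_m\ge c\,t_1(1-t_1)\,d$.*

*(b) If the sensor is informative, then $t_1-t_m\le CVS$.*

*(c) For $\alpha\in[\alpha_-,\alpha_+]$ and every $y$, we have $\bar x(\eta^y)-W_\alpha(\eta^y)\asymp d$. Each such value $u=W_\alpha(\eta^y)$, and each informative price $u$, satisfies*
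$$
\bar x-Cd\le u\le\bar x-cd+CV. \tag{6}
$$

*Proof.* Fix $z$, and put $\xi=(z-x)^+$, $\bar\xi=(x-z)^+$ and $D_y=\mathbb E_{\eta^y}\xi$. Unmarked moments in parts (a) and (b) are under $\eta^1$.

The ratio $g=B_m/B_1$ satisfies $g\asymp1$ and $g'\asymp1$. Writing each covariance as half the expected product of differences between two independent copies gives
$$
D_1-D_m=-\frac{\operatorname{Cov}(\xi,g)}{\mathbb Eg}\asymp-\operatorname{Cov}(\xi,x)=\operatorname{Var}\xi+\mathbb E\xi\,\mathbb E\bar\xi. \tag{7}
$$

(a) We may assume $t=t_1\in(0,1)$. Take $z=Q_{\eta^1}(t)$, so that $u=z-D_1/t$. For $t'=tD_m/D_1$, formula (1) gives $W_{t'}(\eta^m)\ge z-D_m/t'=u$. Hence $t_m\le t'$.

Cauchy–Schwarz gives $(\mathbb E\xi)^2\le t\,\mathbb E\xi^2$. Therefore, by (7),
$$
t-t'=t\,\frac{D_1-D_m}{D_1}\ge c\big[(1-t)\mathbb E\xi+t\,\mathbb E\bar\xi\big]\ge c\,t(1-t)d.
$$

(b) Since $\xi$ is 1-Lipschitz, (7) is at most $CV$ for every $z$. Thus $W_\alpha(\eta^m)-W_\alpha(\eta^1)\le CV/\alpha$. Also,
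$$
\partial_\alpha W_\alpha(\eta)=\alpha^{-2}\int_0^\alpha[Q_\eta(\alpha)-Q_\eta(s)]\,ds\ge\frac1{2S(\eta)}. \tag{8}
$$
For an informative sensor, $t_1>\alpha_-$ and $W_{t_1}(\eta^1)\le u\le W_{t_m}(\eta^m)$. It follows that
$$
\frac{c(t_1-t_m)}S\le W_{t_1}(\eta^m)-W_{t_m}(\eta^m)\le W_{t_1}(\eta^m)-W_{t_1}(\eta^1)\le CV.
$$

(c) By (1),
$$
\bar x(\eta)-W_\alpha(\eta)=\min_z\Big\{\mathbb E_\eta\bar\xi+\frac{1-\alpha}\alpha\mathbb E_\eta\xi\Big\}\asymp d(\eta).
$$
Furthermore, $|\bar x(\eta^y)-\bar x|=|\operatorname{Cov}_\pi(x,B_y)|/\mathbb E_\pi B_y\le CV\le Cd$. Informative prices lie between $W_{\alpha_-}(\eta^1)$ and $W_{\alpha_+}(\eta^m)$, so (6) follows. ∎

We measure time by accumulated information. For $\lambda\ge1$, let
$$
\Lambda_n=\sum_{k\le n}i_k,\qquad \tau_\lambda=\inf\{n:\Lambda_n\ge\lambda\}.
$$
Whether or not $\tau_\lambda$ is finite, $\sum_{k\le\tau_\lambda}i_k\le\lambda+1$.

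**Lemma 9 (Bounds valid for every policy).** *The following hold with constants independent of $\lambda$.*

*(a) $\mathbb E\sup_{k\le\tau_\lambda}S_k^2\le C\lambda$.*

*(b) There is an $\mathcal F_{\tau_\lambda}$-measurable estimator $\hat x_\lambda$ such that $\mathbb E[|x-\hat x_\lambda|^r;\tau_\lambda<\infty]\le C_r\lambda^{-r/2}$ for all $r\ge2$.*

*(c) For $K\ge1$ there is an event $E(\lambda,K)$, of probability at least $1-C/K$, on which:*

- *$d_k\ge1/(4\sqrt{K\lambda})$ for all $k\le\tau_{2\lambda}$;*
- *$(x-\hat x_\lambda)^2\le K/\lambda$ and $V_k\le\mathbb E[(x-\hat x_\lambda)^2\mid\mathcal F_k]\le K/\lambda$ whenever $k\ge\tau_\lambda$;*
- *every informative sensor $k$ with $\tau_\lambda<k\le\tau_{2\lambda}$ has window length at most $CK^{3/2}\lambda^{-1/2}$.*

*Proof.* (a) Let $\ell_k=\log\pi_k$. Bayes' rule gives
$$
\ell_k'(z)=\ell_0'(z)+\sum_{l\le k}(b_l-q_l(z))\psi_l(z). \tag{9}
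$$
Given $x$, the process $\ell_k'(x)$ is a martingale whose increments have conditional variances $j_k\le Ci_k$. Hence $X=\sup_{k\le\tau_\lambda}|\ell_k'(x)|$ satisfies $\mathbb EX^2\le C\lambda$. On $\{k\le\tau_\lambda\}$,
$$
S_k\le1+\int_0^1|\pi_k'|=1+\mathbb E[|\ell_k'(x)|\mid\mathcal F_k]\le1+\mathbb E[X\mid\mathcal F_k].
$$
Doob's $L^2$ inequality proves (a).

(b) On $\{\tau_\lambda<\infty\}$, let $\hat x_\lambda$ minimize $|H|$ over $[0,1]$, where
$$
H(z)=\sum_{k\le\tau_\lambda}w_k(b_k-q_k(z)).
$$
Lemma 7 gives $H'\ge c\lambda$, so $c\lambda|\hat x_\lambda-x|\le2|H(x)|$. Given $x$, the summands of $H(x)$ are martingale differences bounded by $1$, with conditional variances $w_k^2q_k(1-q_k)\le i_k$. Apply the Burkholder–Rosenthal inequality.

(c) Let $E(\lambda,K)$ be the event that the second assertion holds and $\sup_{k\le\tau_{2\lambda}}S_k^2\le K\lambda$. Parts (a) and (b), with the Markov and Doob inequalities, give the probability bound. The other two assertions follow from (4) and Lemma 8(b). ∎

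The next lemma is needed only for Theorem 2. Put $\Gamma_n=\sum_{k\le n}j_k\asymp\Lambda_n$.

**Lemma 10 (Gaussian approximation).** *Suppose $A\in C^1(\mathbb R)$. For every policy and $K\ge3$ there is an event $\Omega_K$, of probability at least $1-C/K$, on which the following hold as $\Lambda_n\to\infty$. First, $\Gamma_nV_n=1+o(1)$. Second, if sensor $n+1$ is informative, then*
$$
\Gamma_nj_{n+1}=I(x)^2\Big(\frac{A'(t)}{\chi(t)}\Big)^2+o(1),\qquad\text{where }W_t(\pi_n)=u_{n+1}. \tag{10}
$$
*For fixed $K$, the error terms are uniform over policies, times and outcomes in $\Omega_K$.*

*Proof.* *i.) The event.* Let $M_n(z)=\sum_{k\le n}(b_k-q_k(x))\psi_k(z)$. We have
$$
\|M_n\|_{C^1}\le C\int_0^1\big(|M_n|+|M_n'|+|M_n''|\big).
$$
Lemma 7 and Doob's inequality at each $z$ give $\mathbb E\sup_{n\le\tau_\lambda}\|M_n\|_{C^1}^2\le C\lambda$. Summing over $\lambda=1,2,4,\dots$ shows that
$$
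Z=\sup_n\frac{\|M_n\|_{C^1}}{(1+\Lambda_n)^{3/5}}
$$
satisfies $\mathbb EZ^2\le C$. Set $\Omega_K=\{Z\le K,\ 1/K\le x\le1-1/K\}$.

The rest of the proof is deterministic. To obtain uniformity, we argue along an arbitrary sequence of policies, times and outcomes in $\Omega_K$ with $\Lambda=\Lambda_n\to\infty$.

*ii.) The belief.* By (9),
$$
\ell_n'(z)=\ell_0'(z)+M_n(z)-(z-x)\Gamma_n(z), \tag{11}
$$
where
$$
\Gamma_n(z)=\sum_{k\le n}\psi_k(z)\frac{q_k(z)-q_k(x)}{z-x}.
$$
Lemma 7 gives $\Gamma_n(z)\asymp\Lambda$ and $|\Gamma_n(z)-\Gamma_n|\le C\Lambda|z-x|$. Put
$$
\sigma=\Gamma_n^{-1/2},\qquad x_n=x+M_n(x)/\Gamma_n=x+O(\Lambda^{-2/5}),\qquad v=(z-x_n)/\sigma.
$$
If $|z-x|\le\Lambda^{-1/3}$, then (11) yields $\sigma\ell_n'(z)=-v+O(\Lambda^{-1/6})$. Otherwise the last term of (11) dominates, and $\operatorname{sign}(v)\,\sigma\ell_n'(z)\le-c|v|$.

Thus $\pi_n(x_n+\sigma v)/\pi_n(x_n)$ tends to $e^{-v^2/2}$ locally uniformly and is bounded by $e^{|v|-cv^2}$. The density of $v$ therefore converges to $\varphi$ in $L^1$ with any polynomial weight, and its quantiles converge locally uniformly on $(0,1)$. The same holds under each $\eta^y$. In particular, $V_n=\sigma^2(1+o(1))$ and $S_n=O(1/\sigma)$.

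*iii.) The reservation prices.* Locally uniformly in $\alpha\in(0,1)$,
$$
\begin{aligned}
\partial_\alpha W_\alpha(\eta^y)&=\sigma(\chi(\alpha)+o(1)),\\
W_\alpha(\eta^y)-W_\alpha(\pi_n)&=\sigma^2(s_y(x)+o(1)).
\end{aligned} \tag{12}
$$
The first relation follows from the identity in (8). For the second, (1) places the difference between the values of
$$
-\frac{\operatorname{Cov}_{\pi_n}\big((z-\cdot)^+,B_y\big)}{\alpha\,\mathbb E_{\pi_n}B_y}
$$
at $z=Q_{\pi_n}(\alpha)$ and at $z=Q_{\eta^y}(\alpha)$. Both points equal $x_n+\sigma(\Phi^{-1}(\alpha)+o(1))$. Expand $B_y$ to first order at $x_n$, and use $\operatorname{Cov}((\Phi^{-1}(\alpha)-v)^+,v)=-\alpha$ for standard normal $v$.

*iv.) The information.* An informative window meets $[\alpha_-,\alpha_+]$, and has length $O(\sigma)$ by Lemma 8(b). It therefore lies in a compact subinterval of $(0,1)$ and contains a solution $t$ of $W_t(\pi_n)=u_{n+1}$. By (12),
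$$
t_y=t-\sigma s_y(x)/\chi(t)+o(\sigma).
$$
Pass to a subsequence along which $t\to t_\infty$. Suppose first that $0<G(t_\infty)<1$. Then $q(x)=G(t)+o(1)$, and
$$
q'(x)=\sum_yB_y(x)s_y(x)G(t_y)=-\sigma I(x)G'(t)/\chi(t)+o(\sigma).
$$
Since $A'=G'/\sqrt{G(1-G)}$, this proves (10).

If $G(t_\infty)\in\{0,1\}$, then $t_\infty$ is an extremum of $A$, so $A'(t_\infty)=0$. By (5), $j_{n+1}=o(\sigma^2)$, and both sides of (10) tend to zero. ∎

*Facts about the moduli.* Both moduli are nondecreasing and are at least $2$ at $\varepsilon=1$. Splitting an interval into pieces gives
$$
\omega(K\varepsilon)\le2K\omega(\varepsilon)\quad(K\ge1),\qquad \tilde\omega(2\varepsilon)\le3\tilde\omega(\varepsilon). \tag{13}
$$
Consequently $\varepsilon_n,\tilde\varepsilon_T\in(0,1]$, and
$$
n\varepsilon_n^2\omega(\varepsilon_n)^2\asymp1,\qquad T\tilde\varepsilon_T^2\tilde\omega(\tilde\varepsilon_T)^2\asymp1. \tag{14}
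$$
Both suprema over $t$ may be restricted to $\Theta=[\alpha_-,(1+\alpha_+)/2]$. By Lemma 8(a), there is $c_0\in(0,1]$ such that, for all $\theta\in\Theta$,
$$
u=W_\theta(\eta^1)\quad\Longrightarrow\quad t_1=\theta,\quad t_m\le\theta-c_0d. \tag{15}
$$

### Proof of Theorem 1

Write $\varepsilon=\varepsilon_n$ and $h=\varepsilon^{-2}\ge1$.

*i.) Lower bound.* Fix $K$ so that $E(\lambda,K)$ has probability at least $1/2$ for every policy and every $\lambda$. Take $\lambda=K'h$ with $K'\ge2$. On this event, (5), (13) and (14) give
$$
i_k\le C_1h/n\qquad(\tau_\lambda<k\le\tau_{2\lambda}),
$$
where $C_1$ does not depend on $K'$. If $\tau_{2\lambda}\le n$, summing gives $K'h-1\le C_1h$. This is impossible for $K'=C_1+2$.

With that choice, $\tau_{2\lambda}>n$ on $E(\lambda,K)$. Hence $V_n\ge d_n^2\ge c\varepsilon^2$ with probability at least $1/2$.

*ii.) The policy.* For each integer $l\ge0$, choose $\theta_l\in\Theta$ with
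$$
A(\theta_l)-A(\theta_l-2^{-l})\ge\omega(2^{-l})/2.
$$
At belief $\pi$, take the least $l$ with $2^{-l}\le c_0d$, and post $W_{\theta_l}(\eta^1)$. By (5), (13) and (15),
$$
i_k\ge c\,\omega(d_{k-1})^2\qquad\text{for all }k. \tag{16}
$$

*iii.) Upper bound.* We show that every policy satisfying (16) has
$$
\mathbb P(\Lambda_n<\lambda)\le C(\lambda/h)^2\quad(\lambda\ge1),\qquad \mathbb E(hV_n)^{5/4}\le C. \tag{17}
$$
By (4), (13) and (14), condition (16) implies
$$
i_k\ge c_1\frac hn\min\{1,h/S_{k-1}^2\}.
$$
If $\Lambda_n<\lambda<c_1h$, then $\tau_\lambda>n$ and $\sup_{k\le\tau_\lambda}S_k^2\ge c_1h^2/\lambda$. Lemma 9(a) gives the first bound in (17). For $\lambda\ge c_1h$, that bound is trivial.

On $\{\Lambda_n\ge\lambda\}$ we have $V_n^{5/4}\le\mathbb E[|x-\hat x_\lambda|^{5/2}\mid\mathcal F_n]$. Hölder's inequality and Lemma 9(b) with $r=10$ yield
$$
\begin{aligned}
\mathbb E[V_n^{5/4};\lambda\le\Lambda_n<2\lambda]
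&\le C\lambda^{-5/4}\,\mathbb P(\Lambda_n<2\lambda)^{3/4}\\
&\le C\lambda^{-5/4}\min\{1,(\lambda/h)^{3/2}\}.
\end{aligned}
$$
Sum over $\lambda=1,2,4,\dots$ and add $\mathbb P(\Lambda_n<1)\le Ch^{-2}$. This proves (17), and hence $\mathbb EV_n\le C\varepsilon^2$. ∎

### Proof of Theorem 2

The function $A'$ is continuous, is not identically zero, and vanishes outside $[\alpha_-,\alpha_+]$. Thus $0<L<\infty$, $\omega(\varepsilon)\asymp\varepsilon$ for $\varepsilon\le1$, and $\varepsilon_n\asymp n^{-1/4}$. We will use
$$
\Gamma_{k+1}^2-\Gamma_k^2=2\Gamma_kj_{k+1}+j_{k+1}^2. \tag{18}
$$

*i.) Lower bound.* Fix $K$ and $\zeta\in(0,1)$. By Lemma 10 and (18), there is $\lambda_0$, independent of the policy, such that on $\Omega_K\cap\{\Lambda_k\ge\lambda_0\}$,
$$
\Gamma_kV_k\ge1-\zeta,\qquad \Gamma_{k+1}^2-\Gamma_k^2\le2I(x)^2L^2+\zeta.
$$
Since $\Gamma_{\tau_{\lambda_0}}\le C\lambda_0$, on $\Omega_K\cap\{\Lambda_n\ge\lambda_0\}$ we obtain
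$$
\sqrt n\,V_n\ge\frac{1-\zeta}{\sqrt{2I(x)^2L^2+\zeta+C\lambda_0^2/n}}. \tag{19}
$$
The right side is bounded, because $I$ is bounded away from zero.

On $\{\Lambda_n<\lambda_0\}$, Lemma 9(a) gives $S_n^2\le n^{1/4}$ outside an event of probability at most $C\lambda_0n^{-1/4}$. In that case $\sqrt nV_n\ge n^{1/4}/16$, so (19) again holds for large $n$.

Thus, for large $n$ and under every policy, (19) fails with probability at most $C/K+C\lambda_0n^{-1/4}$. Take expectations and the infimum over policies. Then let $n\to\infty$, followed by $\zeta\to0$ and $K\to\infty$.

*ii.) Attainment.* Under (3), the window contains $\alpha^*$. If $t_1\le(1+\alpha^*)/2$, its length is at least $cd$ by Lemma 8(a). Otherwise its length is at least $(1-\alpha^*)/2$. Since $A'$ is bounded away from zero near $\alpha^*$, (5) gives $i_k\ge cd_{k-1}^2$. Hence (16) and (17) hold.

By (17) and monotonicity, $\Lambda_n\to\infty$ almost surely. The events $\Omega_K$ cover almost every outcome, so Lemma 10 applies with $t=\alpha^*$. The expression in (18) therefore tends to $2I(x)^2L^2$, and
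$$
\sqrt n\,V_n\to\frac1{\sqrt2\,L\,I(x)}\qquad\text{almost surely}.
$$
By (17), the variables $\sqrt nV_n$ are uniformly integrable. This proves (2). ∎

### Proof of Theorem 3

Write $\varepsilon=\tilde\varepsilon_T$ and $\beta_1=(1+\beta)/2$. Welfare is at least profit. It is therefore enough to prove the lower bound for welfare and the upper bound for profit.

Either reward has the form $r_k=(v_k-\beta)(1-b_k)$, and the loss at step $k$ is
$$
\begin{aligned}
\mathcal L_k&:=(x-\beta)^+-r_k\\
&=(x-\beta)^+b_k+(\beta-x)^+(1-b_k)+(x-v_k)(1-b_k).
\end{aligned} \tag{20}
$$

*i.) Lower bound.* Since $q_k\ge cp_k$, the first term of (20) has expectation at least $c\,\mathbb E[p_k;x\ge\beta_1]$. For the last term, condition on $(\mathcal F_{k-1},y_k,\alpha_k)$ and use Lemma 8(c). Its expectation is at least $c\,\mathbb E[d_{k-1}(1-p_k)]$. As $p+d(1-p)\ge(p+d)/2$,
$$
\mathbb E\mathcal L_k\ge c\,\mathbb E[p_k+d_{k-1};\,x\ge\beta_1]. \tag{21}
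$$

Fix $K$ so that $\mathbb P(E(\lambda,K)^c)\le\mathbb P(x\ge\beta_1)/2$ for all policies and all $\lambda$. Put $n=\lceil T\rceil$ and $\lambda=K'/\varepsilon^2$, with $K'\ge2$. On $E(\lambda,K)$, the definition of $\tilde\omega$, together with (5), (13) and (14), gives
$$
i_k\le C_2\,\frac{1+p_k/\varepsilon}{T\varepsilon^2}\qquad(\tau_\lambda<k\le\tau_{2\lambda}),
$$
where $C_2$ does not depend on $K'$. Take $K'=3C_2+2$.

If $\tau_{2\lambda}\le n$, these terms sum to at least $\lambda-1$, which forces $\sum_{k\le n}p_k\ge T\varepsilon$. If $\tau_{2\lambda}>n$, then $d_{k-1}\ge c\varepsilon$ for all $k\le n$. In both cases,
$$
\sum_{k\le n}(p_k+d_{k-1})\ge cT\varepsilon.
$$
Since $\rho^{k-1}\ge1/4$ for $k\le n$, (21) gives $R_\rho(\mu)\ge c\varepsilon$.

*ii.) The policy.* Choose $\theta\in\Theta$ attaining at least half the supremum that defines $\tilde\omega(\varepsilon)$. Put $p=G(\theta)$ and $\iota=[A(\theta)-A(\theta-\varepsilon)]^2/16\le1$. By (14),
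$$
T\iota\varepsilon^2\ge c(1+p/\varepsilon). \tag{22}
$$
Post $W_\theta(\eta^1)$ until the time
$$
N=\inf\{k\ge0:\ c_0d_k\le\varepsilon\ \text{ or }\ \mathbb E[(x-\beta)^+\mid\mathcal F_k]\le\varepsilon\}.
$$
If $c_0d_N\le\varepsilon$ and $\bar x_N\ge\beta$, post $W_{\alpha_-}(\eta^1)$ from then on, so that every sensor utilizes. Otherwise post $1$, so that none does. The belief is frozen in either case. By (4) and (6), each later loss has conditional expectation at most $C\varepsilon$.

*iii.) Loss before $N$.* On $\{N>k\}$, (5) and (15) give $\Lambda_k\ge k\iota$. Also, (4), (6) and (20) give
$$
\mathbb E[\mathcal L_{k+1}\mid\mathcal F_k]\le p+(\beta-\bar x_k)^++Cd_k. \tag{23}
$$
Let $\kappa_k=\mathbb E[|x-\bar x_k|^3\mid\mathcal F_k]$. This is at most $8$ times the conditional third absolute moment about any $\mathcal F_k$-measurable point. Lemma 9(b) with $\lambda=k\iota$ therefore gives
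$$
\mathbb E[\kappa_k;N>k]\le C((k+1)\iota)^{-3/2}. \tag{24}
$$
When $k\iota<1$, (24) holds trivially.

On $\{N>k\}$ we have $\kappa_k\ge d_k^3>\varepsilon^3$. Hence
$$
\mathbb EN\le\sum_{k\ge0}\min\{1,C((k+1)\iota\varepsilon^2)^{-3/2}\}\le\frac C{\iota\varepsilon^2}.
$$
By (22), the term $p$ in (23) contributes at most $p\,\mathbb EN/T\le C\varepsilon$ to the regret.

If $N>k$ and $\bar x_k<\beta$, then
$$
\varepsilon<\mathbb E[(x-\beta)^+\mid\mathcal F_k]\le\kappa_k/(\beta-\bar x_k)^2.
$$
So on $\{N>k\}$, both $(\beta-\bar x_k)^+$ and $d_k$ are at most $\sqrt{\kappa_k/\varepsilon}$. By (24) and (22), the remaining terms of (23) contribute at most
$$
C\varepsilon^{-1/2}(1-\rho)\sum_{k\ge0}\rho^k((k+1)\iota)^{-3/4}\le C\varepsilon^{-1/2}(T\iota)^{-3/4}\le C\varepsilon.\qquad\blacksquare
$$

### Proof of Corollary 4

For $\varepsilon\le1$, (13) gives $\varepsilon\le\omega(\varepsilon)\le4$. Moreover, $\omega(0+)>0$ exactly when $G$ has a jump. Together with (14), this proves (i).

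Since $A^2\le16G$, we have $\varepsilon\omega(\varepsilon)^2/2\le\tilde\omega(\varepsilon)^2\le16\varepsilon$. This proves (ii).

In (iii), $A'\asymp s^{\nu/2-1}$ at distance $s$ from the nearer endpoint of the support. Hence $\omega(\varepsilon)^2\asymp\varepsilon^{\min(\nu,2)}$. The lower endpoint determines the order of $\tilde\omega$:
$$
\tilde\omega(\varepsilon)^2\asymp\sup_{\varepsilon\le s\le1}\varepsilon^2s^{\nu-2}\min\{1,\varepsilon s^{-\nu}\}.
$$
In the three ranges of $\nu$, this supremum equals $\varepsilon$, $\varepsilon^\nu$ and $\varepsilon^{3-2/\nu}$, respectively. Apply Theorems 1 and 3. ∎

### Proof of Proposition 5

Let $P_y\in[0,1]$ be the reservation price, defined by $\mathbb E_{\eta^y}U(x-P_y)=U(0)$. It is nondecreasing in $y$. Taylor's theorem gives $|P_y-\bar x(\eta^y)|\le CV$, and hence $|P_y-\bar x|\le CV$. The covariance comparison used in (7), applied to $U(x-P_1)$, gives $P_m-P_1\ge cV$.

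It follows that $\delta(u)=\mathbb P(P_1<u\le P_m)$ has integral at least $cV$ and vanishes outside an interval of length $CV$. Some price therefore has $\delta\ge c$. By left continuity it can be taken rational, and so chosen measurably. Posting such prices gives $\Lambda_n\ge cn$.

Lemma 7, apart from (5), and Lemma 9(a)–(b) use only that $f_y$ is nonincreasing in $y$, so they still apply. Lemma 9(b) gives $\mathbb EV_n\le C/n$ for this policy. Under every policy $\Lambda_n\le n$, so Lemma 9(a) and (4) give $\mathbb EV_n\ge c/n$. ∎

### Proof of Theorem 6

*i.)* By (1), $W_\alpha$ is a maximum of affine functions of the belief. The public belief is a martingale, so the claim follows from Jensen's inequality.

*ii.)* It suffices to show that every policy with super-martingale prices satisfies
$$
\mathbb P\big(x\ge\beta_1,\ \inf_kd_k\ge c\big)\ge c. \tag{25}
$$
The error bound then follows from (4), and the regret bound from (21), which holds for both rewards.

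Let $\beta_2=(1+\beta_1)/2$. Fix $K$ so that the event $E'=E(\lambda,K)\cap\{x\ge\beta_2\}$ has probability at least $\mathbb P(x\ge\beta_2)/2$ for all policies and all $\lambda$. Put $\gamma=c_2/\sqrt{K\lambda}$, where $c_2\le1/4$ is a sufficiently small constant and $\lambda\ge2$ is then a sufficiently large constant.

On $E'$ we have $d_k\ge\gamma$ for all $k\le\tau_{2\lambda}$. If also $\tau_{2\lambda}<\infty$, some sensor $k+1$ with $\tau_\lambda\le k<\tau_{2\lambda}$ is informative. At this $k$,
$$
\min_{l\le k}d_l\ge\gamma,\qquad u_{k+1}\le\bar x_k-2\gamma,\qquad \mathbb P(x<\beta_1\mid\mathcal F_k)\le\gamma/2. \tag{26}
$$
The second inequality follows from (6), since $d_k\ge1/(4\sqrt{K\lambda})$ and $V_k\le K/\lambda$. For the third, Lemma 9(c) gives $\hat x_\lambda\ge\beta_2-\sqrt{K/\lambda}$. Chebyshev's inequality then bounds the probability by $CK/\lambda$, which is at most $\gamma/2$ for large $\lambda$.

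Let $N$ be the first time at which (26) holds. It is a stopping time, and we have shown that
$$
\mathbb P\big(x\ge\beta_1,\ \inf_kd_k\ge\gamma\big)+\mathbb P(N<\infty)\ge\tfrac12\mathbb P(x\ge\beta_2). \tag{27}
$$

The process $Y_k=1+u_{k+1}-\bar x_k$ is a nonnegative super-martingale, and $Y_N\le1-2\gamma$ on $\{N<\infty\}$. On that event, the maximal inequality gives
$$
\mathbb P\Big(\sup_{k\ge N}Y_k\ge1-\gamma\ \Big|\ \mathcal F_N\Big)\le\frac{1-2\gamma}{1-\gamma}\le1-\gamma.
$$
Combining this with (26), we find that with conditional probability at least $\gamma/2$, both $x\ge\beta_1$ and $u_{k+1}<\bar x_k-\gamma$ for all $k\ge N$.

On this last event, (6) shows that for $k\ge N$, sensor $k+1$ can be informative only if $d_k\ge c\gamma$. An informative decision leaves $d_{k+1}\ge cd_k$ by Lemma 7, and any other decision leaves the belief unchanged. Hence $\inf_kd_k\ge c\gamma$ there. Together with (27), this proves (25). ∎
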